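# Asymptotic normality of the entirely monotone least squares estimator at almost all grid points in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression model $Z=f(x_1,\dots,x_d)+\epsilon$ on a balanced grid of $n$ points, with $d\ge3$ and independent sub-Gaussian errors. The function $f$ is entirely monotone, which is the form of multiple isotonicity under which least squares is characterized by cumulative sums. Its mixed derivative and the error variance are assumed bounded, continuous and positive in the open cube. We prove that the error of the entirely monotone least squares estimator is, in mean square, asymptotically an explicit linear filter of the noise. At all but a vanishing fraction of the design points it is asymptotically normal, with mean zero and standard deviation an explicit multiple of $n^{-1/3}(\log n)^{(2d-1)/6}$. This gives the exact asymptotic risk, and tests and confidence intervals at those points. We do not prove the limit at every prescribed point.

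**Keywords:** Asymptotic linearity, Cumulative sum diagram, Entire monotonicity, Gaussian multiplicative chaos, Least concave majorant

## 1 Introduction

With one covariate, isotonic least squares has a complete theory. The estimator needs no bandwidth, it can be read off the cumulative sum diagram, and its limit distribution is known (Brunk (1970)). Bagchi and Dhar (2018) proposed to carry this programme to several covariates. They sought a characterization by multivariate cumulative sums, a limit distribution and a test, and they asked how the limiting quantiles could be computed exactly.

For coordinatewise monotone functions, the optimality conditions of least squares involve sums over all upper sets, whereas a cumulative sum diagram displays sums over orthants. Risk bounds for that estimator are given by Han et al. (2019). Han and Zhang (2020) and Deng et al. (2021) obtained limit distributions and confidence intervals, at the rate $n^{-1/(d+2)}$, by replacing it with a block estimator.

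We keep least squares and the cumulative sums, and work with the subclass of isotonic functions generated by orthant indicators. These are the *entirely monotone* functions. They include all multivariate distribution functions, and functions such as $\exp(x_1+\dots+x_d)$. Fang et al. (2021) introduced least squares over this class and bounded its risk on a grid by $Cn^{-2/3}(\log n)^{(2d-1)/3}$. The exponent $2d-1$ is tied to the small ball problem for the Brownian sheet (Talagrand (1994), Blei et al. (2007)), whose order in all dimensions was recently determined (Bilyk et al. (2026), Wengiel (2026)). Normal limits have been studied for related estimators with tuning parameters (Groeneboom (2013), van der Laan (2023)). For the least squares estimator $\hat f_n$ with $d\ge3$, we know of neither a limit distribution nor an exact risk constant.

We obtain both. Let $\rho=\partial_1\cdots\partial_df$, and let $\sigma^2$ be the error variance. Under conditions (A1) and (A2) below, for $d\ge3$ and at all but a vanishing fraction of the grid points,

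$$\frac{n^{1/3}}{(\log n)^{(2d-1)/6}}\;\frac{\hat f_n(x)-f(x)}{(\sigma(x)^2\rho(x))^{1/3}}\ \xrightarrow{d}\ N(0,\kappa_d).$$

The constant is explicit; for instance, $\kappa_3=\frac4{15}(3\pi)^{-4/3}$. Thus the analogue of Chernoff's distribution is normal. Moreover, the shape constraint acts on the noise like a tensor product smoothing spline (cf. Lin (2000)) that selects its own penalty.

The penalty is set by a phase transition. The mixed derivative of a linear smoother is a Gaussian field with variance of order $\log n$. Up to a critical variance, its normalized exponential is a positive density with nearly the same local averages, so the smoother is close to a feasible function. At the critical variance, the maxima of the same field show that no feasible function fits appreciably better.

Several ingredients come from elsewhere. The exponential is the multiplicative chaos of Kahane (1985), and we use a truncated second moment as in Berestycki (2017). It plays the role of the Riesz products in small ball inequalities (Temlyakov (1995)). A concave majorant enters as it does in generalized random energy models (Bovier and Kurkova (2004), Bolthausen and Kistler (2006)). Locating an estimator through the value of its concave criterion is a familiar device (see Chatterjee (2014)).

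Section 2 defines the estimator and proves the main theorem from three propositions. Section 3 treats tests and confidence intervals, Section 4 evaluates the constant, and Section 5 states what remains open. The propositions are proved in the Appendix.

## 2 The Estimator and Its Asymptotic Properties

**Definition 2.1.** *A function $f:[0,1]^d\to\mathbb R$ is entirely monotone if its mixed differences in every nonempty set of distinct coordinates are nonnegative.*

Let $d\ge3$, $n=N^d$ and $\Lambda=\{0,1/N,\dots,(N-1)/N\}^d$. We observe

$$Z(x)=f(x)+\epsilon(x),\qquad x\in\Lambda,\tag{2.1}$$

and assume the following throughout.

**(A1)** The function $f$ is entirely monotone. Its $d$-fold difference over any box in $(0,1)^d$ is the integral over that box of a function $\rho$, which is bounded, continuous and positive on $(0,1)^d$.

**(A2)** The errors are independent and centred, and $Ee^{t\epsilon(x)}\le e^{K_0t^2}$ for all real $t$ and a fixed $K_0$. Their variances are $\sigma(x)^2$, where $\sigma$ is bounded on $[0,1]^d$, and continuous and positive on $(0,1)^d$.

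Binary responses whose mean is a distribution function with density $\rho$ are one example.

For functions on $\Lambda$, write $\langle g,g'\rangle=n^{-1}\sum_xg(x)\overline{g'(x)}$ and $\|g\|^2=\langle g,g\rangle$. The lower and upper cumulative sums are

$$Ig(x)=n^{-1}\sum_{y\le x}g(y),\qquad I^*g(x)=n^{-1}\sum_{y\ge x}g(y).$$

The inverse $D=I^{-1}$ is $n$ times the backward mixed difference, with $g$ extended by zero. The restrictions to $\Lambda$ of entirely monotone functions form the cone $\mathcal E=\{g:Dg(x)\ge0\text{ for all }x\ne0\}$. The estimator is

$$\hat f_n=\arg\min_{g\in\mathcal E}\|Z-g\|^2.\tag{2.2}$$

### 2.1 Characterization by Cumulative Sums

The following standard fact is the multivariate cumulative sum characterization.

**Proposition 2.2.** *A function $g\in\mathcal E$ equals $\hat f_n$ if and only if $I^*g\ge I^*Z$ on $\Lambda$, with equality at $0$ and wherever $Dg>0$.*

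*Proof.* Write $g=I\mu$. These are the Karush–Kuhn–Tucker conditions for minimizing $\|Z-I\mu\|^2$ subject to $\mu(x)\ge0$ for $x\neq0$. □

**Remark 2.3.** This differs from the characterization proposed by Bagchi and Dhar (2018) for the larger isotonic cone. For $d\ge2$, the class in their equation (2.4), read literally, contains every function $c-K\sum_l|x_l-y_l|$. A Lipschitz diagram is then its own greatest minorant. We therefore use none of the results of that paper.

### 2.2 Asymptotic Properties of the Estimator

We first define the constants. Put $L=\frac13\log n$ and $b=3/d$, so that $N=e^{bL}$. Let $Y$ be uniform on the simplex $\{y\in\mathbb R^d_+:\sum y_l=1\}$, and let $G$ be the distribution function of $Y^*=\max_lY_l$. Let $\bar G$ be the least concave majorant of $G$ on $[1/d,b]$. Set $q=d/\bar G'$ on that interval, and $q(s)=q(1/d)$ for $s<1/d$. Define

$$a_d=\frac1{4\pi^{d-1}(d-1)!},\qquad M_n=\Big(\frac{2n}{a_dL^{d-2}}\Big)^{1/3},\qquad r_n^2=\frac{2L}{M_n^2}=\frac{a_dM_nL^{d-1}}n,$$

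$$J=\int_{1/d}^bq^{1/3}\,\mathrm dG=d^{1/3}\int_{1/d}^b\bar G'(s)^{2/3}\,\mathrm ds,\qquad \kappa_d=\Big(\frac{2a_d^2}{3^{2d-1}}\Big)^{1/3}J.\tag{2.3}$$

The asymptotic variance will be

$$\tau_n(x)^2=J(\sigma(x)^2\rho(x))^{2/3}r_n^2=\kappa_d(\sigma(x)^2\rho(x))^{2/3}n^{-2/3}(\log n)^{(2d-1)/3}.$$

We also write $\mathcal J=J\int_{(0,1)^d}(\sigma^2\rho)^{2/3}$.

Next we define the filter. Regard $\Lambda$ as a discrete torus, with characters $e_k(x)=e^{2\pi ik\cdot x}$ for $k\in\mathbb F=\mathbb Z^d\cap(-N/2,N/2]^d$. From now on $\partial_l$ denotes $N$ times the cyclic backward difference in coordinate $l$, and $\partial=\partial_1\cdots\partial_d$. Thus $\partial g=Dg$ at points with positive coordinates. The multiplier of $\partial$ has modulus

$$m(k)=\prod_l2N|\sin(\pi k_l/N)|.$$

For $\theta>0$, put $h_\theta(k)=0$ if $m(k)=0$, and otherwise

$$h_\theta(k)=\Big(1+\frac{m(k)^2}{M_n^2\,\theta^{4/3}\,q(s(k))^{2/3}}\Big)^{-1},\qquad s(k)=\frac{\log|k|_\infty}L.\tag{2.4}$$

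With $\theta(x)=\rho(x)/\sigma(x)$, the linear approximation to the estimation error is

$$\ell_n(x)=\sum_kh_{\theta(x)}(k)\langle\epsilon,e_k\rangle e_k(x).$$

The proof uses a Gaussian version of $\ell_n$, depending on a large number $B$ and a small number $\eta$. Let

$$\mathbb B=\{k:M_n/B\le m(k)\le BM_n,\ s(k)\le b-1/B\},$$

and let $H_\theta$ be the operator with multiplier $h_\theta1_{\mathbb B}$. Choose finitely many functions $\chi_i\ge0$, each a product of smooth univariate functions compactly supported in $(0,1)$, such that:

- $\sum\chi_i\le1$, with equality on $[\eta,1-\eta]^d$;
- $\rho$ and $\sigma$ vary by a factor of at most $1+\eta$ on each support.

Let $\sigma_i$ be a value of $\sigma$ on the support of $\chi_i$. Let $\rho_i$ be $1-\eta$ times the minimum of $\rho$ there, and put $\theta_i=\rho_i/\sigma_i$. For independent standard normal variables $\xi(x)$, define

$$\ell=\sum_i\chi_i\sigma_iH_{\theta_i}\xi.$$

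We write $o(1)$ for limits as $n\to\infty$ with $B$ and $\eta$ fixed. We write $o_*(1)$ for a deterministic term that vanishes on letting $n\to\infty$, then $B\to\infty$, and then $\eta\to0$.

By Lemma A.2(a), $E\ell(x)^2=(1+o_*(1))(\sum\chi_i(x))^2\tau_n(x)^2$ uniformly, and

$$E\|\ell\|^2=(\mathcal J+o_*(1))r_n^2,\qquad E\langle\sigma\xi,\ell\rangle=(2\mathcal J+o_*(1))r_n^2.\tag{2.5}$$

Finally, fix a sufficiently large constant $A$, independent of $B$ and $\eta$, and set

$$\mathcal K=\{\phi:f+\phi\in\mathcal E,\ \|\phi\|\le Ar_n\}.$$

The first proposition localizes the problem and makes the noise Gaussian.

**Proposition 2.4.** *We have $P(\hat f_n-f\notin\mathcal K)=O(n^{-4})$. Moreover, $\epsilon$ and $\xi$ can be coupled so that, for every compact $\mathcal X\subset(0,1)^d$,*

$$E\sup_{\phi\in\mathcal K}|\langle\epsilon-\sigma\xi,\phi\rangle|=o(r_n^2),\qquad E\|1_{\mathcal X}(\ell_n-\ell)\|^2=o_*(1)r_n^2.$$

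The next two say that $\ell$ is nearly optimal and nearly feasible.

**Proposition 2.5.** $\displaystyle E\sup_{\phi\in\mathcal K}\langle\sigma\xi-\ell,\phi\rangle\le(\mathcal J+o_*(1))r_n^2.$

**Proposition 2.6.** *For fixed large $B$ and small $\eta$,* $\displaystyle E\min_{\phi\in\mathcal K}\|\phi-\ell\|^2=o(r_n^2).$

We say that a convergence holds *at almost all design points* if it holds uniformly over deterministic sets $\Lambda_n'\subset\Lambda$ with $|\Lambda_n'|/n\to1$. The main result is as follows.

**Theorem 2.7.** *Consider model (2.1) with $d\ge3$, under (A1) and (A2).*

(i) *For every compact $\mathcal X\subset(0,1)^d$,* $\ E\|1_{\mathcal X}(\hat f_n-f-\ell_n)\|^2=o(r_n^2)$.

(ii) *At almost all design points,*

$$\sup_{t\in\mathbb R}\Big|P\Big(\frac{\hat f_n(x)-f(x)}{\tau_n(x)}\le t\Big)-\Phi(t)\Big|\to0.$$

(iii) *The risk satisfies*

$$E\|\hat f_n-f\|^2\sim\kappa_d\,n^{-2/3}(\log n)^{(2d-1)/3}\int_{(0,1)^d}(\sigma^2\rho)^{2/3}.$$

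*Proof.* Let $\hat\phi$ and $\tilde\phi$ be the projections of $\epsilon$ and $\ell$ onto the convex set $\mathcal K$. Expanding $\|\epsilon-\hat\phi\|^2\le\|\epsilon-\tilde\phi\|^2$ around $\ell$ gives

$$\tfrac12\|\hat\phi-\ell\|^2\le\langle\epsilon-\ell,\hat\phi\rangle-\langle\epsilon-\ell,\tilde\phi\rangle+\tfrac12\|\tilde\phi-\ell\|^2.\tag{2.6}$$

Take expectations. By Proposition 2.4, we may replace $\epsilon$ by $\sigma\xi$ in both inner products at a cost of $o(r_n^2)$. The first is then at most $(\mathcal J+o_*(1))r_n^2$ by Proposition 2.5. The last term is $o(r_n^2)$ by Proposition 2.6.

For the middle term, let $P_S$ denote the projection onto the frequencies in a set $S$. Both $\ell$ and $\tilde\phi$ are functions of $P_{\mathbb B}\xi$, which is independent of $\xi-P_{\mathbb B}\xi$. Also $E\|P_{\mathbb B}\xi\|^2=|\mathbb B|/n=O(r_n^2)$. The Cauchy–Schwarz inequality and Proposition 2.6 give

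$$E\langle\sigma\xi-\ell,\tilde\phi-\ell\rangle=E\langle\sigma P_{\mathbb B}\xi-\ell,\tilde\phi-\ell\rangle=o(r_n^2).$$

By (2.5), it follows that $E\langle\sigma\xi-\ell,\tilde\phi\rangle=(\mathcal J+o_*(1))r_n^2$. The leading terms in (2.6) therefore cancel.

Now $\hat\phi=\hat f_n-f$ outside an event of probability $O(n^{-4})$, and $\|\hat f_n-f\|\le\|\epsilon\|$ always. Hence

$$E\|\hat f_n-f-\ell\|^2=o_*(1)r_n^2.\tag{2.7}$$

The quantities in the theorem do not depend on $B$ or $\eta$. So (i) follows from (2.7) and Proposition 2.4, and (iii) follows from (2.7) and (2.5).

For (ii), fix a compact $\mathcal X\subset(0,1)^d$. On it $\tau_n\ge cr_n$, and $\ell(x)$ is centred normal with variance $(1+o_*(1))\tau_n(x)^2$. A variable at $L^2$ distance $\delta$ from a standard normal variable is at Kolmogorov distance at most $2\delta^{2/3}$ from it. By (2.7), the distance in (ii) tends to zero on average over $\Lambda\cap\mathcal X$. Letting $\mathcal X$ exhaust the open cube and applying Markov's inequality completes the proof. □

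## 3 Applications: Tests and Confidence Intervals

Only $\rho(x)$ and $\sigma(x)$ have to be estimated. Let $\varphi$ be a smooth, compactly supported probability density, and put $\varphi_x(y)=L^d\varphi(L(y-x))$. Define

$$\hat\rho_n(x)=\langle\varphi_x,D\hat f_n\rangle,\qquad\hat\sigma_n(x)^2=\langle\varphi_x,(Z-\hat f_n)^2\rangle.$$

Let $\hat\tau_n(x)$ be obtained from $\tau_n(x)$ by substituting $|\hat\rho_n(x)|$ and $\hat\sigma_n(x)$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. We reject $H_0:f(x)\le c$ when $\hat f_n(x)-c>z_\alpha\hat\tau_n(x)$.

**Theorem 3.1.** *Assume the conditions of Theorem 2.7, and fix $\alpha\in(0,1)$ and $\Delta\in\mathbb R$.*

(i) *If $c=f(x)-\Delta\tau_n(x)$, the rejection probability tends to $\Phi(\Delta-z_\alpha)$ at almost all design points. In particular, it tends to $\alpha$ when $c=f(x)$.*

(ii) *The interval $\hat f_n(x)\pm z_{\alpha/2}\hat\tau_n(x)$ has coverage tending to $1-\alpha$ at almost all design points.*

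(iii) *The fraction of design points at which this interval contains $f(x)$ tends to $1-\alpha$ in probability.*

*Proof.* We have $|\langle\varphi_x,D(\hat f_n-f)\rangle|\le\|D^*\varphi_x\|\,\|\hat f_n-f\|$. For $x$ in a compact subset of the open cube, $\|D^*\varphi_x\|$ and $\|\varphi_x\|_\infty$ are bounded by powers of $L$. Theorem 2.7(iii), continuity of $\rho$ and $\sigma$, and Chebyshev's inequality for $\langle\varphi_x,\epsilon^2\rangle$ give $\hat\tau_n(x)/\tau_n(x)\to1$ in probability, uniformly in such $x$. Statements (i) and (ii) now follow from Theorem 2.7(ii), on letting the compact set grow slowly with $n$.

For (iii), the covariance matrix of $(\ell(x))_{x\in\Lambda}$ has bounded operator norm and trace $O(nr_n^2)$. The average squared correlation over pairs of points in $[\eta,1-\eta]^d$ is therefore $O(1/(nr_n^2))\to0$. By Chebyshev's inequality, the empirical distribution of these standardized Gaussian variables tends to $\Phi$ in probability. Equation (2.7) and the consistency of $\hat\tau_n$ transfer this to the studentized errors. □

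Statement (iii) is coverage across the function, as studied for splines by Nychka (1988).

## 4 Computing the Limiting Variance

No simulation is needed to find the limiting quantiles. By inclusion and exclusion,

$$G(s)=\sum_{j=0}^d(-1)^j\binom dj(1-js)_+^{d-1}.$$

By Lemma A.1, $\bar G$ is linear up to a point $s_*$ and equals $G$ afterwards. So $\kappa_d$ requires only one tangent and one univariate integral.

For $d=3$, we have $G(s)=(3s-1)^2$ on $[\frac13,\frac12]$ and $G(s)=1-3(1-s)^2$ on $[\frac12,1]$. The tangent from $(\frac13,0)$ touches the graph at $s_*=\frac23$. Hence $\bar G'(s)=\min\{2,6(1-s)\}$, and

$$\int_{1/3}^1\bar G'(s)^{2/3}\,\mathrm ds=\tfrac8{15}\,2^{2/3},\qquad\kappa_3=\tfrac4{15}(3\pi)^{-4/3}\approx0.0134.$$

For $d=4$, one finds $s_*=(15-\sqrt{33})/16$ and $\kappa_4\approx0.00142$.

## 5 Concluding Remarks

The normal limit comes from an approximation in mean square. It leaves a vanishing fraction of exceptional design points, and does not show that a point chosen in advance avoids them. We expect the limit to hold at every interior point, but have not proved this.

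The results concern a fixed $f$ on a balanced grid, and the grid enters the constant through $b=3/d$. The proof of Proposition 2.6 needs $L^{2-d}\to0$, which excludes $d=2$. Since the approximations improve only with $\log n$, we make no claim about their accuracy in moderate samples.

## A Appendix: Technical Details

Throughout, $n$ is large and $c,C$ are positive constants independent of $n$. For a vector $t$ with nonnegative entries, $|t|=\sum t_l$.

### A.1 Properties of the Filter

**Lemma A.1.** *There is $s_*\in(1/d,b]$ such that $\bar G$ is linear on $[1/d,s_*]$ and equals $G$ on $[s_*,b]$. The function $q$ is continuous and nondecreasing on $[0,b)$, with $q(s)\le C/(b-s)$. For $t\in[0,b]^d$,*

$$V(t):=E\big[q(Y^*)1\{Y\le t\}\big]\le(|t|-1)_+,$$

*with equality if $t=(s,\dots,s)$ and $s\ge s_*$.*

*Proof.* We use the theorem that marginals of log-concave functions are log-concave (Prékopa (1973)).

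The density $G'$ is a marginal of the uniform density on the convex set $\{Y_1=Y^*\}$, so it is unimodal. It is continuous, positive on $(1/d,1)$, and zero at $1/d$. Hence $G$ is first convex and then concave, which gives $s_*$ and the continuity and monotonicity of $q$. For $d\ge4$ the function $q$ is bounded, since $b<1$. For $d=3$ its bound follows from the formula in Section 4. For $s\ge s_*$,

$$\int_{1/d}^sq\,\mathrm dG=\int_{1/d}^sq\,\mathrm d\bar G=sd-1,$$

which is the equality case.

The function $t\mapsto P(Y\le t)$ is log-concave and symmetric, so it is at most $G(|t|/d)$. On $[1/d,s_*]$, $q$ is constant and $G(s)\le(sd-1)/q(s_*)$. This proves the inequality at the coordinatewise minimum $t\wedge s_*$.

For almost every $s>s_*$, the event $\{Y\le t,\ Y^*=s\}$ requires the largest coordinate of $Y$ to have an index $l$ with $t_l>s$. Therefore

$$\frac{\mathrm d}{\mathrm ds}V(t\wedge s)\le\#\{l:t_l>s\}\,\frac{q(s)G'(s)}d=\frac{\mathrm d}{\mathrm ds}|t\wedge s|.$$

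Also $V(t\wedge s)=0$ as long as $|t\wedge s|\le1$. Integrating over the remaining values of $s\in[s_*,b]$ proves the inequality at $t$. □

Put $\bar k_l=\max(1,|k_l|)$ and $\bar m(k)=\prod\bar k_l$. If $m(k)>0$, then $4^d\bar m\le m\le(2\pi)^d\bar m$. Summing over one coordinate at a time shows that, for any interval $T$ of length $|T|$,

$$\#\{k\in\mathbb F:\bar m(k)\le R,\ \log\bar k_l\in T\}\le CR(1+|T|)L^{d-2}.\tag{A.1}$$

For $S\subset\mathbb F$, define

$$\operatorname{size}(S)=L^{1-d}\sum_{k\in S}\min\{M_n^{-1},M_n\bar m(k)^{-2}\}.$$

Dyadic summation of (A.1) gives, with $C$ depending only on $d$,

$$\operatorname{size}(\mathbb F)\le C,\qquad\operatorname{size}(\mathbb F\setminus\mathbb B)\le C/B+o(1),\qquad\operatorname{size}\{|k_l|\le L\}=o(1).\tag{A.2}$$

**Lemma A.2.** *Fix $\theta>0$.*

(a) *As $n\to\infty$ and then $B\to\infty$, locally uniformly in $\theta$,*

$$\frac1{nr_n^2}\sum_{\mathbb B}h_\theta^2\to J\theta^{2/3},\qquad\frac1{nr_n^2}\sum_{\mathbb B}h_\theta\to2J\theta^{2/3},\qquad\frac1{nr_n^2}\sum_{\mathbb F\setminus\mathbb B}h_\theta\to0.$$

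(b) *Fix $B$ and let $u=\theta^{-1}\partial H_\theta\xi$. Uniformly in $t\in\mathbb R_+^d$, the part of $u$ with frequencies $|k_l|\le e^{Lt_l}$ for all $l$ has variance at most $2L(|t|-1)_++o(L)$.*

(c) *For fixed $B$, the functions $h_\theta1_{\mathbb B}$ and $(mh_\theta/M_n)^21_{\mathbb B}$ have uniformly bounded variation along every coordinate line of $\mathbb F$.*

*Proof.* Give each $k\in\mathbb B$ the mass $1/(M_nL^{d-1})$, and put $y=m(k)/M_n$ and $t_l=\log|k_l|/L$. By (A.1), frequencies with some $|k_l|\le L$ have vanishing total mass. On $\mathbb B$ we have $m(k)\sim(2\pi)^d\prod|k_l|$ uniformly. Over the remaining frequencies we may replace sums by integrals. In each of the $2^d$ orthants, the volume element is asymptotically

$$(2\pi)^{-d}M_nL^{d-1}\,\mathrm dy\,\mathrm dt_1\cdots\mathrm dt_{d-1},$$

and $|t|=1+O(\log L/L)$. Thus the image measure of $(y,t)$ converges weakly to

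$$\frac{4a_d}\pi\,1_{[1/B,B]}(y)\,\mathrm dy\otimes P(Y\in\mathrm dt,\ Y^*\le b-1/B).$$

For $h(y)=(1+y^2/v^2)^{-1}$,

$$\int_0^\infty h=\frac{\pi v}2,\qquad\int_0^\infty h^2=\frac{\pi v}4,\qquad\int_0^\infty y^2h^2=\frac{\pi v^3}4.$$

Take $v=\theta^{2/3}q(Y^*)^{1/3}$. The first two integrals give the first two limits in (a). Since $a_dM_n^3L^{d-1}/n=2L$, the third bounds the variance in (b) by $2L(V(t\wedge b)+o(1))$. Lemma A.1 then gives (b). The bound is uniform because the variance is monotone in $t$ and $V$ is continuous.

For the last limit in (a), use $h_\theta\le C\min\{1,M_n^2q^{2/3}/\bar m^2\}$. By (A.1), a shell $e^j\le|k|_\infty<e^{j+1}$ contributes at most $CM_nL^{d-2}\max q^{1/3}$, with the maximum taken over the shell. Since $q\le C/(b-s)$ and $b-s(k)\ge(\log2)/L$, the shells with $s>b-1/B$ contribute at most $CB^{-2/3}M_nL^{d-1}$. On the rest of $\mathbb F\setminus\mathbb B$ we have $q\le CB$, so (A.2) gives the bound $(CB^{-1/3}+o(1))M_nL^{d-1}$. Local uniformity follows from $1\le h_{\theta'}/h_\theta\le(\theta'/\theta)^{4/3}$ for $\theta'\ge\theta$.

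For (c), $\mathbb B$ meets each coordinate half-line in an interval. There $m/M_n$ and $q(s(k))$ are monotone and stay in a fixed compact subset of $(0,\infty)$. Both multipliers are smooth functions of these two quantities. □

### A.2 Bounds on the Noise over the Feasible Set

Let $v(x)=\prod_l(1-x_l)$ and $w=\min(1,n^{1/5}\sqrt v)$. The weight $w$ discounts possible spikes near the upper corner.

**Lemma A.3.** *If $f+\phi\in\mathcal E$ and $\|\phi\|\le n^{-1/4}$, then $\langle w,|D\phi|\rangle\le C$.*

*Proof.* Put $\mu=D(f+\phi)$. Entire monotonicity gives $\langle1,|Df|\rangle\le C$. So for any $0\le g\le1$,

$$|\langle g,\mu\rangle|\le C+n^{-1/4}\|D^*g\|.\tag{A.3}$$

We have $D^*v=1$ and $\|D^*(v1\{x_l>0\})\|\le\sqrt N\le n^{1/6}$. Since $\mu\ge0$ away from the origin, (A.3) bounds both $\langle v1\{x\neq0\},\mu\rangle$ and $|\langle v,\mu\rangle|$. Hence $|\mu(0)|/n\le C$.

Now take $g=\omega(n^{2/5}v)$ with $\omega(y)=\sqrt{y/(1+y)}$, so that $w\le\sqrt2\,g$. Since $|(y\frac{\mathrm d}{\mathrm dy})^d\omega|\le C\sqrt y$, the mixed derivative of $g$ is at most $Cn^{1/5}v^{-1/2}$ in absolute value. As $g$ vanishes on the upper faces, $D^*g$ is, up to sign, a cell average of this derivative. It follows that $\|D^*g\|\le Cn^{1/5}L^{d/2}$. Then (A.3) and the bound on $\mu(0)$ give $\langle w,|\mu|\rangle\le C$. □

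Call a centred random function $\zeta$ a *$K$-noise* if $\sqrt n\langle\zeta,g\rangle$ is sub-Gaussian with variance proxy $K^2\|g\|^2$ for every real $g$. Examples are $\epsilon$, for a fixed $K$, and $T\xi$ for an operator with $\|T\|\le K$. Write

$$[\zeta]=r_n^{-2}\,E\sup_{\phi\in\mathcal K}|\langle\zeta,\phi\rangle|.$$

**Lemma A.4.** *Let $\zeta$ be a $K$-noise.*

(a) *If $S$ is a symmetric set of frequencies, and $\chi$ is $1$ or one of the $\chi_i$, then $[\chi P_S\zeta]\le C_\chi K(\operatorname{size}(S)+1/L)^{1/2}$. In particular, $[\zeta]\le CK$.*

(b) *If $\zeta$ is supported in a coordinate slab of fixed width $\eta$, then $[\zeta]\le CK\eta^{1/4}$.*

(c) *If $\partial_l\zeta$ is also a $K$-noise for some $l$, then $[\zeta]\le o(1)K$.*

*Proof.* (a) Put $\delta=\operatorname{size}(S)+1/L$. Split $S$ into $S'$, where $\bar m\le M_n$, and the remainder $S''$. The first part satisfies $E\|P_{S'}\zeta\|^2\le CK^2|S'|/n\le CK^2\delta r_n^2$, and we apply the Cauchy–Schwarz inequality to it.

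For $\zeta''=\chi P_{S''}\zeta$, Lemma A.3 gives

$$|\langle\zeta'',\phi\rangle|=|\langle I^*\zeta'',D\phi\rangle|\le C\max_x|I^*\zeta''(x)|/w(x).$$

Here $I^*\zeta''(x)=\langle\zeta,P_{S''}(\chi1_{\{\cdot\,\ge x\}})\rangle$. By summation by parts, the Fourier coefficients of $\chi1_{\{\cdot\,\ge x\}}$ are at most $C_\chi/\bar m(k)$ in modulus. Using also $M_n\le n^{2/5}$, we get

$$\|P_{S''}(\chi1_{\{\cdot\,\ge x\}})\|^2\le\min\Big\{v(x),\frac{C_\chi\delta L^{d-1}}{M_n}\Big\}\le\frac{C_\chi\delta L^{d-1}}{M_n}\,w(x)^2.$$

The maximum of the $n$ normalized sub-Gaussian variables therefore has mean at most $C_\chi K(\delta L^d/(nM_n))^{1/2}$. Since $r_n^4=2a_dL^d/(nM_n)$, this proves (a).

(b) Repeat the argument in the orthonormal Fourier basis of the slab. The coefficients of $1_{\{\cdot\,\ge x\}}$ are now at most $C\sqrt\eta/\bar m$. Splitting at $\bar m=\sqrt\eta M_n$ gives both bounds above with $\delta=C\sqrt\eta$.

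(c) Take $S=\{|k_l|\le L\}$. Then $[P_S\zeta]\le o(1)K$ by (a) and (A.2). The remainder is obtained from $\partial_l\zeta$ by an operator of norm at most $1/L$, so it is a $(K/L)$-noise. □

### A.3 Proof of Proposition 2.4

*Localization.* Apply the proof of Lemma A.4(a) to $\epsilon$, with $S=\mathbb F$ and $\chi=1$. A net of the unit sphere in the range of $P_{S'}$ bounds $\|P_{S'}\epsilon\|$, and a union bound controls the maximum. With probability $1-O(n^{-4})$, we obtain

$$\langle\epsilon,\phi\rangle\le Cr_n\|\phi\|+Cr_n^2\quad\text{whenever }f+\phi\in\mathcal E\text{ and }\|\phi\|\le n^{-1/4}.$$

For $0\le t\le1$, the function $\phi=t(\hat f_n-f)$ is feasible and satisfies $\|\phi\|^2\le\langle\epsilon,\phi\rangle$. For large $A$ its norm cannot equal $Ar_n$. Hence $\|\hat f_n-f\|<Ar_n$ on this event.

*Coupling.* Partition $\Lambda$ into boxes $Q$ with between $L$ and $3L$ points per side. By Lyapunov's theorem and equality of variances, the quadratic Wasserstein distance between $|Q|^{-1/2}\sum_Q\epsilon$ and $|Q|^{-1/2}\sum_Q\sigma\xi$ tends to zero uniformly in $Q$. Couple these sums optimally and extend the coupling to the individual variables, independently across boxes.

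Then $\zeta=\epsilon-\sigma\xi$ is a $C$-noise, and $E|\langle\zeta,g\rangle|^2=o(1)\|g\|^2/n$ for $g$ constant on boxes. For $k\in\mathbb B$ we have $|k|_\infty\le Ne^{-L/B}$, so $e_k$ is uniformly within $o(1)$ of such a function. Consequently

$$E\|P_{\mathbb B}\zeta\|^2=o(r_n^2).\tag{A.4}$$

By Lemma A.4(a) and (A.2), $\limsup[\zeta]\le CB^{-1/2}$. The coupling does not depend on $B$, so $[\zeta]\to0$.

*Comparison of $\ell_n$ and $\ell$.* For $x\in\mathcal X$, the variance of $\ell_n(x)-\sum\chi_i(x)H_{\theta_i}\epsilon(x)$ is at most

$$\frac Cn\sum_k\Big(h_{\theta(x)}(k)-1_{\mathbb B}(k)\sum_i\chi_i(x)h_{\theta_i}(k)\Big)^2.$$

This is $o_*(1)r_n^2$ by Lemma A.2(a), because $h_{\theta_i}=(1+O(\eta))h_{\theta(x)}$ when $\chi_i(x)>0$. By (A.4), we may next replace $\epsilon$ by $\sigma\xi$.

Write $H_{\theta_i}g(x)=\sum_z\mathsf h(z)g(x-z)$, so that $\sum\mathsf h^2=O(r_n^2)$. Only $O(M_nL^{d-2})$ coordinate lines meet $\mathbb B$. Parseval's identity and Lemma A.2(c) therefore give, for each $l$,

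$$\sum_z\mathsf h(z)^2\sin^2(\pi z_l)\le CM_nL^{d-2}/n=o(r_n^2).$$

So the kernel concentrates near zero. By continuity of $\sigma$, the variance of $H_{\theta_i}(\sigma\xi)(x)-\sigma(x)H_{\theta_i}\xi(x)$ is $o(r_n^2)$, uniformly on $\mathcal X$. Finally, replacing $\sigma(x)$ by $\sigma_i$ costs $O(\eta^2)r_n^2$. □

### A.4 Proof of Proposition 2.5

Decompose

$$\sigma\xi-\ell=\Big(\sigma-\sum_i\chi_i\sigma_i\Big)\xi+\sum_i\sigma_i\chi_i(\xi-P_{\mathbb B}\xi)+\sum_i\sigma_i\chi_i(P_{\mathbb B}-H_{\theta_i})\xi.$$

The factor multiplying $\xi$ in the first term is bounded, and is $O(\eta)$ on $[\eta,1-\eta]^d$. By Lemma A.4(a), (b) and (A.2), the first two terms have $[\,\cdot\,]=o_*(1)$. It suffices to show, for $\chi=\chi_i$ and $\theta=\theta_i$, that

$$E\sup_{\phi\in\mathcal K}\langle\chi(P_{\mathbb B}-H_\theta)\xi,\phi\rangle\le\Big(J\theta^{-1/3}\int\chi\rho+o(1)\Big)r_n^2.\tag{A.5}$$

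Indeed, $J\sum_i\sigma_i\theta_i^{-1/3}\int\chi_i\rho\le(1+C\eta)\mathcal J$.

**Step 1: Summation by parts.** Let $u=\theta^{-1}\partial H_\theta\xi$, and let $u_s$ be its part with $s(k)\le s$. By Lemma A.1, there is a finite positive measure $\lambda$ on $[s_*,b]$ such that $\lambda([s,b])=q(s)^{-2/3}$ for all $s\le b$. Formula (2.4) gives

$$(P_{\mathbb B}-H_\theta)\xi=\partial^*\Psi,\qquad\Psi=\theta^{-1/3}M_n^{-2}\int u_s\,\lambda(\mathrm ds).\tag{A.6}$$

In one variable, $\partial^*(\chi g)=\chi\partial^*g+(\partial^*\chi)g(\cdot+1/N)$. Apply this rule in each coordinate. Then $\partial^*(\chi\Psi)-\chi\partial^*\Psi$ is a sum of $2^d-1$ terms, each a tensor product of bounded operators applied to $\partial^*\Psi$. In each product, some factor $l$ consists of $(\partial_l^*)^{-1}$, a shift, and multiplication by a smooth function. That factor remains bounded after applying $\partial_l$. By Lemma A.4(c), all these terms have $[\,\cdot\,]=o(1)$.

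We may therefore replace the inner product in (A.5) by

$$\langle\chi\Psi,\partial\phi\rangle=\langle\chi\Psi,\mu\rangle-\langle\chi\Psi,Df\rangle,\qquad\mu=D(f+\phi).$$

The last term has mean zero and does not depend on $\phi$.

**Step 2: The maxima of $u_s$.** We claim that, uniformly in $s\in[s_*,b]$,

$$E\sup_{\phi\in\mathcal K}\langle\chi u_s,\mu\rangle\le2L(sd-1)\int\chi\rho+o(L).\tag{A.7}$$

Partition the grid into boxes $Q$ of side comparable to $e^{-L/d}$, and keep those that meet the support of $\chi$. Majorize $1_Q$ by a smooth bump supported in the tripled box, with mixed derivative $O(e^L)$. Since $\mu\ge0$ there,

$$\langle1_Q,\mu\rangle\le Ce^{-L}+Ce^L\langle1_{4Q},|\phi|\rangle,$$

where $4Q$ is the concentric box four times as wide. Hence, for all $\phi\in\mathcal K$,

$$\sum_Q\langle1_Q,\mu\rangle^2\le Ce^{-L}+Ce^L\|\phi\|^2\le L^Ce^{-L}.\tag{A.8}$$

In each $Q$, choose a net $Q'$ of grid points such that every point of $Q$ is within $e^{-sL}/L$ of $Q'$. The nets can be chosen with at most $CL^de^{sdL}$ points in total. The frequencies of $u_s$ are at most $e^{sL}$, and its variance is $O(L)$. Its increment from a grid point to the nearest net point therefore has variance $O(1/L)$. The largest absolute value $\Xi$ of these at most $n$ increments satisfies $E\Xi\le C$.

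Fix $\delta>0$ and put $\bar u=2(sd-1+\delta)L$. By Lemma A.2(b), $\operatorname{Var}u_s\le\bar u$. Thus $E(u_s(x)-\bar u)_+^2\le CLe^{-\bar u/2}$, and

$$E\sum_Q\max_{Q'}(u_s-\bar u)_+^2\le L^Ce^{(1-\delta)L}.\tag{A.9}$$

Now

$$\langle\chi u_s,\mu\rangle\le(\bar u+\Xi)\langle\chi,\mu\rangle+\sum_Q\langle1_Q,\mu\rangle\max_{Q'}(u_s-\bar u)_+.$$

By (A.8), (A.9) and the Cauchy–Schwarz inequality, the supremum of the last sum has mean $o(1)$. Also $\langle\chi,\mu\rangle=\langle\chi,Df\rangle+\langle D^*\chi,\phi\rangle\to\int\chi\rho$ uniformly on $\mathcal K$. Since $\delta$ is arbitrary, (A.7) follows.

**Step 3: The constant.** The equality case of Lemma A.1 and Fubini's theorem give

$$\int(sd-1)\,\lambda(\mathrm ds)=\int_{1/d}^bq\cdot q^{-2/3}\,\mathrm dG=J.$$

Integrate (A.7) against $\lambda$, and use (A.6) and $2L/M_n^2=r_n^2$. This proves (A.5). □

### A.5 Proof of Proposition 2.6

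Fix $\theta$, $B$ and $\gamma\in(\frac12,1)$, and put $U=\gamma\theta^{-1}\partial H_\theta\xi$. Constants in this subsection may depend on these parameters. On the torus, define

$$\mathcal C=\{g:g\ge-1,\ \langle g,1\rangle=0\},\qquad\|g\|_{(R)}^2=\sum_k\frac{|\langle g,e_k\rangle|^2}{(\bar m(k)\vee R)^2},$$

$$\mathcal D(R)=E\min_{g\in\mathcal C}\|g-U\|_{(R)}^2.$$

We first approximate $U$ in a norm that discounts low frequencies. We then remove the discount, and finally return to the cube.

**Lemma A.5.** *For every fixed $\varepsilon\in(0,1)$, $\ \mathcal D(\varepsilon M_n)=o(r_n^2)$.*

*Proof.* Put $\beta=L^{2-d}$. The spectral weights $\varpi(k)=E|\langle U,e_k\rangle|^2$ vanish off $\mathbb B$ and are at most $CM_n^2/n\le C\beta/M_n$. For $j\in\mathbb N_0^d$, let $U_j$ be the part of $U$ with $|k_l|\le2^{j_l}$ for all $l$. Write

$$W_j=\operatorname{Var}U_j(0),\qquad\Gamma(z)=EU(0)U(z),\qquad\Gamma_j(z)=EU_j(0)U(z).$$

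**Step 1: Covariances.** Let $\bar z_l$ be the larger of $1/N$ and the torus distance from $z_l$ to $0$. Let $j(z)$ be the smallest $j$ with $2^{j_l}\ge L^d/\bar z_l$ for all $l$. It takes $O(L^d)$ values. Put

$$p=p(z)=\log_+\frac1{M_n\prod_l\bar z_l}.$$

For $j=j(z)$, we claim that, uniformly in $z$,

$$W_j\le2\gamma^2p+o(L),\qquad W_j\le C\beta(p+\log L)^{d-1},\qquad|\Gamma(z)-\Gamma_j(z)|\le C\beta.\tag{A.10}$$

The first bound is Lemma A.2(b), because $|j|\log2\le L+p+C\log L$.

For the second, a frequency of $U_j$ satisfies $cM_n2^{j_l-|j|}\le|k_l|\le2^{j_l}$. So each $\log|k_l|$ lies in an interval of length at most $C(p+\log L)$. Since also $\bar m(k)\le CM_n$, there are at most $CM_n(p+\log L)^{d-1}$ such frequencies.

For the third, group the omitted frequencies by the first $l$ with $|k_l|>2^{j_l}$. The group is empty if $z_l=0$. Otherwise, summation by parts and Lemma A.2(c) bound the sum of $\varpi(k)e_k(z)$ along each line in direction $l$ by $C\beta/(M_n\bar z_l)$. At most $CM_n2^{-j_l}L^{d-2}$ lines contribute. The product of these bounds is at most $C\beta$, which proves (A.10).

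In particular, $|\Gamma(z)|\le C\beta(p+\log L)^{d-1}$. Since $d\ge3$, there is $c_0>0$ such that

$$|\Gamma(z)|\le1+p/4\quad\text{whenever }p\le c_0L.\tag{A.11}$$

**Step 2: A truncated exponential.** Put $\delta=c_0(\gamma-\gamma^2)/2$. Let $F_x$ be the event that $U_j(x)\le W_j+\delta L$ for every value $j$ of $j(\cdot)$. Define

$$\nu(x)=e^{U(x)-\Gamma(0)/2}1_{F_x},\qquad X=\nu-1-U.$$

Under the law with density $e^{U(x)-\Gamma(0)/2}$, the variable $U_j(x)$ is $N(W_j,W_j)$, and $W_j\le CL$. So $F_x$ fails with probability $O(e^{-cL})$ under that law. It follows that $E\nu(0)(1+U(z))=1+\Gamma(z)+O(e^{-cL})$, and therefore

$$EX(0)X(z)=E\nu(0)\nu(z)-1-\Gamma(z)+O(e^{-cL}).\tag{A.12}$$

If $p\le c_0L$, use $E\nu(0)\nu(z)\le e^{\Gamma(z)}$ and $e^\Gamma-1-\Gamma\le\Gamma^2e^{|\Gamma|}$. By (A.10) and (A.11), the right side of (A.12) is at most $C\beta^2(\log L)^{2d}e^{p/2}$.

If $p>c_0L$, use $1_{F_0}\le\exp(W_j+\delta L-U_j(0))$ with $j=j(z)$. The Gaussian moment generating function and (A.10) give

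$$E\nu(0)\nu(z)\le\exp\{\Gamma(z)-\Gamma_j(z)+W_j/2+\delta L\}\le e^{\gamma^2p+\delta L+o(L)}\le e^{\gamma p-\delta L+o(L)}.$$

Since $|\Gamma|\le CL$, the two cases together show that

$$EX(0)X(z)\le C\beta^2(\log L)^{2d}e^{\gamma p(z)}\quad\text{for all }z.\tag{A.13}$$

**Step 3: Local averages.** For $j$ with all $2^{j_l}\le N$, let $\mathsf A_j$ be the moving average over a box with $\lceil N2^{-j_l}/8\rceil$ points in direction $l$. Since $\gamma<1$, the average of $\bar z_l^{-\gamma}$ over differences of points of this box is at most $C2^{\gamma j_l}$. By (A.13),

$$E\|\mathsf A_jX\|^2\le C\beta^2(\log L)^{2d}\{1+(2^{|j|}/M_n)^\gamma\}.\tag{A.14}$$

The multiplier of $\mathsf A_j$ has modulus at least $c$ when $|k_l|\le2^{j_l}$ for all $l$. Put $R=\varepsilon M_n$. Each $k$ satisfies these inequalities for some admissible $j$ with $\bar m(k)\vee R\le2^{|j|}\le2^d(\bar m(k)\vee R)$. There are $O(L^{d-1})$ admissible $j$ for each value of $|j|$. Hence

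$$E\|X\|_{(R)}^2\le C\sum_{2^{|j|}\ge R}4^{-|j|}E\|\mathsf A_jX\|^2\le C_\varepsilon\frac{\beta^2(\log L)^{2d}L^{d-1}}{M_n^2}\le C_\varepsilon\beta(\log L)^{2d}r_n^2=o(r_n^2).$$

Finally, $\bar\nu=\langle\nu,1\rangle\to1$ in probability, by (A.14) with $j=0$. The function $g=(\nu-\bar\nu)/\max(1,\bar\nu)$ belongs to $\mathcal C$, and

$$\|g-U\|_{(R)}\le\|X\|_{(R)}+\min(1,|\bar\nu-1|)\,\|U\|_{(R)}.$$

Since $U$ is Gaussian and $E\|U\|_{(R)}^2=O(r_n^2)$, we have $E\|U\|_{(R)}^4=O(r_n^4)$. The lemma follows. □

**Lemma A.6.** $\mathcal D(1)=o(r_n^2)$.

*Proof.* Let $g_R$ be the projection of $U$ onto $\mathcal C$ in the norm $\|\cdot\|_{(R)}$, and put $X_R=g_R-U$. The set and the norm are translation invariant, so $X_R$ is stationary. Its spatial mean is zero, and hence $EX_R=0$.

The identity minus a convex projection is nonexpansive. Also the linear map $\xi\mapsto U$ satisfies $\|U\|_{(R)}\le C\|\xi\|$, with $C$ independent of $R$. Let $S=\{\bar m\le R\}$. It follows that $\xi\mapsto R^{-1}P_SX_R$ is $C$-Lipschitz for $\|\cdot\|$.

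By the Gaussian Poincaré inequality, each coordinate of this map in a real orthonormal basis of the range of $P_S$ has variance at most $C/n$. Therefore

$$R^{-2}E\|P_SX_R\|^2\le C|S|/n\le C(R/M_n)r_n^2.$$

Halving $R$ changes only the weights on $S$, and multiplies them by at most four. Using $g_R$ as a candidate gives

$$\mathcal D(R/2)\le\mathcal D(R)+C(R/M_n)r_n^2.$$

Start at $R=\varepsilon M_n$ and halve until $R\le1$. Summing the geometric series yields $\mathcal D(1)\le\mathcal D(\varepsilon M_n)+C\varepsilon r_n^2$. Apply Lemma A.5 and let $\varepsilon\to0$. □

*Proof of Proposition 2.6.* Apply Lemma A.6 with each $\theta=\theta_i$. This gives fields $U^{(i)}$ and functions $g_i\in\mathcal C$ with $E\|g_i-U^{(i)}\|_{(1)}^2=o(r_n^2)$. Define

$$\phi^\circ=I\Big(\sum_i\chi_i\rho_ig_i\Big).$$

For large $n$, $Df\ge\rho_i$ on the support of $\chi_i$. As $g_i\ge-1$ and $\sum\chi_i\le1$, we have $f+\phi^\circ\in\mathcal E$.

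In one variable, for smooth $\chi$ compactly supported in $(0,1)$,

$$I(\chi\,\partial\psi)=\chi\psi-I\big(\partial\chi\cdot\psi(\cdot-1/N)\big).\tag{A.15}$$

Writing $g$ as a constant plus $\partial\psi$ shows that $\|I(\chi g)\|\le C_\chi\|g\|_{(1)}$. Both Hilbert norms are tensor products, so the same bound holds in $d$ variables. Since $\rho_iU^{(i)}=\gamma\sigma_i\partial H_{\theta_i}\xi$, we obtain

$$E\Big\|\phi^\circ-\gamma\sum_i\sigma_iI(\chi_i\,\partial H_{\theta_i}\xi)\Big\|^2=o(r_n^2).$$

By summation by parts, the last operator in (A.15) maps a character of frequency $k_l\ne0$ to a function of norm $O(1/|k_l|)$. Applying (A.15) in every coordinate gives

$$E\|I(\chi_i\,\partial H_{\theta_i}\xi)-\chi_iH_{\theta_i}\xi\|^2\le\frac Cn\sum_{k\in\mathbb B}\sum_lk_l^{-2}\le\frac{CM_nL^{d-2}}n=o(r_n^2).$$

Thus $E\|\phi^\circ-\gamma\ell\|^2=o(r_n^2)$.

Shrinking $\phi^\circ$ towards zero preserves feasibility, so

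$$\min_{\phi\in\mathcal K}\|\phi-\ell\|\le2\|\phi^\circ-\ell\|+(\|\ell\|-Ar_n)_+.$$

Take $A^2>2\mathcal J$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|\ell\|=O(1/n)$, so by (2.5) the last term has mean square $o(r_n^2)$. Hence

$$\limsup_{n\to\infty}r_n^{-2}E\min_{\phi\in\mathcal K}\|\phi-\ell\|^2\le C(1-\gamma)^2,$$

with $C$ independent of $\gamma$. Letting $\gamma\uparrow1$ completes the proof. □
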